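# Exact Collective Entity Matching Without Grounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collective entity matchers based on Markov logic are expensive because a relational rule over $m$ tuples can have $m^2$ groundings. We show that the standard supermodular matcher can be run exactly without constructing them. On $n$ entities and $m\ge n$ tuples, our algorithm takes deterministic time $(nm)^{1+o(1)}$, which is optimal under the NFA Acceptance hypothesis. The result follows from a general theorem on minimum cuts. If the capacity matrix of a directed graph is given as a product of two nonnegative matrices, an exact minimum cut can be found in time almost linear in the number of nonzeros of the two factors.

## 1. INTRODUCTION

*Collective Entity Matching (EM)* decides which records describe the same object by letting each match serve as evidence for others. We use the following example throughout.

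EXAMPLE 1. *A bibliography has $n$ author records and a relation Coauthor with $m$ tuples. A blocking step proposes candidate pairs of records. A soft rule says that two authors are more likely to be the same person if a coauthor of one matches a coauthor of the other. If $x$ and $y$ have a thousand coauthors each, the rule can have a million instances, or groundings, for the single pair $(x,y)$.*

EXACT COLLECTIVE EM PROBLEM: Given the entities, relations, candidate pairs and weighted rules, find the largest among the most probable sets of matches.

Rastogi, Dalvi and Garofalakis [17] scale the Markov Logic Network (MLN) matcher of [20] by running it on small neighborhoods and passing messages between them. For supermodular matchers their schemes are sound. They need not be complete, and their time bound is linear only for neighborhoods of bounded size.

Completeness can be had by grounding the rules and computing a minimum cut [10], which takes time almost linear in the number of groundings [6]. This leaves the groundings as the obstacle. On dense data there are $n^4$ of them, although both input and output have size $O(n^2)$. We know of no earlier exact algorithm that improves polynomially on this. Appendix A surveys the related work.

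**Our Contributions.** We group the groundings into *blocks*, which are complete bipartite graphs with product weights, and we solve the minimum cut problem without opening a block. The resulting algorithm has three properties.

1. *Exact:* It returns precisely the output of the matcher on the whole data set.
2. *Optimal:* Up to a subpolynomial factor, a candidate pair costs the sum of the degrees of its entities, where grounding may cost their product. A polynomial improvement of the resulting bound $nm$ would refute the NFA Acceptance hypothesis.
3. *General:* It applies to every directed graph whose capacity matrix is a product of two sparse nonnegative matrices. The same bound for four matrices would give almost-linear triangle detection.

The results are theoretical, and the subpolynomial factor comes from an intricate data structure [4]. Unlike [17], we need access to the rules. Like the soundness theorem of [17], our theorem does not cover transitivity as a constraint.

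## 2. OVERVIEW

### 2.1 The MLN Entity Matcher

Let $E$ be a set of $n$ entities, with binary relations that have $m$ tuples in total. Write $\deg x$ for the number of tuples containing $x$. Let $P\subseteq E\times E$ be a symmetric set of candidate pairs. The atoms $Match(x,y)$ and $Match(y,x)$ are one variable, which is false outside $P$.

Each variable $p$ has a cost $\theta(p)$ of either sign, derived from attribute similarity. There is also a fixed number of rules with nonnegative weights, of the form
$$P(x_1,y_1)\wedge R(x_1,x_2)\wedge R'(y_1,y_2)\wedge Match(x_2,y_2)\Rightarrow Match(x_1,y_1).\tag{1}$$
Taking $R=R'=Coauthor$ gives the collective rule of [17].

The cost of a set $S$ of matches is $\theta(S)=\sum_{p\in S}\theta(p)$ plus the weight of the groundings that $S$ violates. Its probability is proportional to $e^{-\mathrm{cost}(S)}$. Given disjoint evidence sets $V_+$ and $V_-$, the output $\mathcal E(E,V_+,V_-)$ is the largest set of minimum cost that contains $V_+$ and avoids $V_-$. Reflexivity is obtained by putting the pairs $(x,x)$ in $P$ and $V_+$. Rewarding groundings whose two *Match* atoms both hold gives the same model with a different $\theta$.

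Throughout, input weights and costs are integers of polynomially bounded magnitude.

### 2.2 Our Framework

**Blocks.** Fix $x_2$ and $y_1$ in (1). The choices of $y_2$ and $x_1$ are then independent. The corresponding groundings form a complete bipartite graph, which can be described by listing its two sides.

**Messages.** A block reports one number for each of its members, namely the flow that the member sends into or receives from it. We keep only these messages. In every round we choose a new flow that agrees with them and whose residual graph again consists of few blocks.

**Ratio Constraints.** A block can carry a large flow only if the flow is spread over many members. We express this by constraints of the form "this arc carries at most $\rho$ times the flow of that arc." We show how to meet such constraints up to a constant factor in almost-linear time. Repeating on the residual graph then removes the error.

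#### 2.2.1 Theoretical Properties

Our main result for entity matching is the following.

THEOREM 1. *The set $\mathcal E(E,V_+,V_-)$ can be computed deterministically in time $T^{1+o(1)}$, where*
$$T=n+m+\sum_{(x,y)\in P}(1+\deg x+\deg y)=O(n^2+nm).$$

In the terms of [17], the algorithm is sound, complete and consistent. The sum in $T$ counts each candidate pair together with its boundary tuples, and no bound on the size of a neighborhood is needed.

## 3. BLOCK ABSTRACTION

DEFINITION 1 (PRODUCT NETWORK). *A block on a vertex set $V$ is a pair of nonnegative vectors $\alpha,\beta$ on $V$, with supports $A,B$. It stands for the arcs $(a,b)\in A\times B$, with capacities $\alpha(a)\beta(b)$. A product network is a list of blocks $(\alpha_h,\beta_h)$. Its size is $N=|V|+\sum_h(|A_h|+|B_h|)$.*

Equivalently, the capacity matrix is the product of the matrix with columns $\alpha_h$ and the matrix with rows $\beta_h$. Blocks may overlap arbitrarily. Blocks with an empty side are discarded. For $\theta\in\mathbb Z^V$ put
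$$\mathrm{cost}(S)=\theta(S)+\sum_h\alpha_h(S)\,\beta_h(V\setminus S).$$
This function is submodular, so it has a unique largest minimizer.

THEOREM 2. *For a product network of size $N$ with integer weights and costs bounded by $N^{O(1)}$, the largest minimizer can be computed deterministically in time $N^{1+o(1)}$.*

Large values of $|\theta(v)|$ force $v$ into or out of $S$. The theorem therefore covers both evidence and minimum $s$–$t$ cuts.

When capacities sit on vertices, a complete bipartite graph can be replaced by a star. With capacities on arcs there is no such replacement, even approximately.

PROPOSITION 1. *Let $A,B$ be disjoint sets of $k$ vertices in a directed graph. Suppose that for each $S\subseteq A\cup B$, the minimum cut from $S$ to $(A\cup B)\setminus S$ lies between $|S\cap A||B\setminus S|/\gamma$ and $|S\cap A||B\setminus S|$. Then the graph has at least $k^2/\gamma$ arcs.*

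**Proof:** There is a flow of value $k^2/\gamma$ from $A$ to $B$. It decomposes into cycles and at most as many paths as there are arcs. A path from $a$ to $b$ crosses the cut for $S=\{a\}\cup(B\setminus\{b\})$, so it carries at most 1. □

## 4. COVERING

We now cover the groundings by blocks. The vertices are the *Match* variables. A grounding is an arc from its body to its head, and it is violated exactly when that arc leaves $S$.

For a rule (1) of weight $w$, the block indexed by $(x_2,y_1)$ has
$$A=\{(x_2,y_2)\in P: R'(y_1,y_2)\},\qquad B=\{(x_1,y_1)\in P:R(x_1,x_2)\},$$
with $\alpha=w$ on $A$ and $\beta=1$ on $B$. Every grounding that can be violated lies in exactly one block. To list all the sides, take each $(x,y)\in P$ and scan the tuples containing $x$ or $y$. This produces $O(T)$ entries. Hence Theorem 2 implies Theorem 1.

The construction extends to any conjunctive rule with one *Match* atom in its body, the class in [17, Proposition 4]. Split the atoms into two groups, one containing the body's *Match* atom and the other the head. Each value of the shared variables defines a block. The entries of $\alpha$ and $\beta$ count the completions on the two sides, so the network is given by two group-by queries.

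Theorem 2 also gives the following bounds for exact minimum cuts with arc capacities.

COROLLARY 1. *A minimum cut can be found in time:*

1. *$(n_1n_2+n_1m_2+n_2m_1)^{1+o(1)}$ in the Kronecker product of two weighted digraphs with $n_i$ vertices and $m_i$ arcs;*
2. *$n^{1+o(1)}$ for $n$ points in fixed dimension, where each point $a$ has an arc of capacity $\alpha(a)\beta(b)$ to every point $b$ in an axis-parallel box depending on $a$;*
3. *$N^{2-1/\lceil q/2\rceil+o(1)}$ when the capacity matrix is a product of a fixed number $q\ge2$ of nonnegative matrices with at most $N$ rows, columns and nonzeros in total.*

## 5. MESSAGE PASSING

This section describes the algorithm for Theorem 2. The proofs are in Appendix B. We assume $N\ge2$ and fix a precision $\delta=4^{-\lceil c_0\log_2N\rceil}$, where $c_0$ is a sufficiently large constant.

### 5.1 Messages and Residual Networks

DEFINITION 2 (MESSAGE). *A flow on a block is a matrix $f$ with $0\le f(a,b)\le\alpha(a)\beta(b)$. A message of the block is the pair $(r,c)$ of row sums and column sums of some flow on it.*

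Given one message for each block, define
$$z(v)=\theta(v)+\sum_h\bigl(r_h(v)-c_h(v)\bigr),\qquad LB=\sum_v\min(z(v),0).$$
Choose any flows with these messages. The *residual network* replaces each arc $(a,b)$ by a forward arc of capacity $\alpha(a)\beta(b)-f(a,b)$ and a backward arc of capacity $f(a,b)$. It has two new vertices $s$ and $t$. There is an arc $s\to v$ of capacity $-z(v)$ if $z(v)<0$, and an arc $v\to t$ of capacity $z(v)$ if $z(v)>0$.

The net flow leaving $S$ is $z(S)-\theta(S)$. Therefore
$$\mathrm{cost}(S)=LB+\bigl(\text{residual capacity leaving }S\cup\{s\}\bigr).\tag{2}$$
In particular, the maximum residual $s$–$t$ flow equals $gap=\min_S\mathrm{cost}(S)-LB$.

The residual network of an arbitrary flow has no short description. The next lemma shows that a well-chosen flow always gives one.

LEMMA 1. *Suppose all message entries are multiples of $\delta$. For some flows with these messages, the residual network is a product network of size $O(N\log N)$, and it can be built in time $N\log^{O(1)}N$. Its weights are rationals of $O(\log N)$ bits.*

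*Apart from one block at $s$ and one at $t$, each of its blocks consists only of forward arcs, or only of backward arcs, of one original block. These blocks have weights no larger than the original ones.*

### 5.2 Ratio Networks

DEFINITION 3 (RATIO NETWORK). *A ratio network is a weakly connected directed graph in which an arc $e$ may have one parent arc $\pi(e)\ne e$ and a ratio $\rho_e>0$. A circulation $f$ is $\lambda$-feasible if it is positive on every arc and $f_e\le\lambda\rho_ef_{\pi(e)}$ whenever $e$ has a parent.*

Given the residual network and a target $D>0$, we build a ratio network $H_D$. First round each nonzero weight up to a power of two. The *scales* of a rounded vector $\alpha$ with support $A$ are the powers of two in $[\min_{a\in A}\alpha(a),\alpha(A)]$. Let $J=O(\log N)$ be a fixed upper bound on their number.

The network $H_D$ contains $V\cup\{s,t\}$ and has the following arcs.

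- There is a *return arc* $t\to s$, which has no parent.
- There is a *gadget* for each residual block, each scale $\mu$ of its $\alpha$, and each scale $\nu$ of its $\beta$. Its *trunk* $x\to x'$ joins two new vertices, and has ratio $5\mu\nu/D$ with the return arc as parent. Its *legs* $a\to x$ for $a\in A$ and $x'\to b$ for $b\in B$ have ratios $\alpha(a)/\mu$ and $\beta(b)/\nu$, with the trunk as parent.
- For each $v\in V\cup\{t\}$ there are *slack arcs* $s\to v$ and $v\to s$. They have ratio $1/(60(|V|+1))$, with the return arc as parent.

Thus $H_D$ has $O(N\log^3N)$ arcs. For unit weights, a gadget may carry about $\mu\nu$ units of flow, provided that it spreads them over at least $\mu$ tails and $\nu$ heads. Put $\Gamma=20\cdot15^3J^2$.

LEMMA 2. *Let $D$ be a power of two with $N^{-2}/2\le D\le N^{O(1)}$. There is a computable $U=N^{O(1)}$ such that the following hold.*

1. *If $gap\ge D$, then $H_D$ has a 1-feasible circulation with entries in $[1/U,1]$.*
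2. *Any 15-feasible circulation of $H_D$ with $O(\log N)$-bit entries yields, in time $N\log^{O(1)}N$, new messages that raise $LB$ by at least $D/(4\Gamma)$. Their entries are again multiples of $\delta$.*

LEMMA 3. *There is a deterministic procedure* BALANCE *that takes $U=M^{O(1)}$ and a ratio network with $M$ arcs and $O(\log M)$-bit ratios. In time $M^{1+o(1)}$ it either fails or returns a 15-feasible circulation with $O(\log M)$-bit entries. It does not fail if some 1-feasible circulation has entries in $[1/U,1]$.*

### 5.3 The Block Message Passing Scheme (BMP)

---

**Algorithm 1** BMP. **Inputs:** a product network and costs $\theta$

1. Set all messages to zero. Let $D$ be the least power of two with $D\ge\max(1,\sum_v|\theta(v)|)$.
2. Build the residual network (Lemma 1) and $H_D$. Run BALANCE on $H_D$.
3. If it returns a circulation, update the messages (Lemma 2) and go to 2.
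4. Otherwise, if $D>N^{-2}$, halve $D$ and go to 2.
5. Otherwise, return the set $S^*$ of all $v\in V$ that cannot reach $t$ along residual arcs of capacity at least $D$.

---

**Running Time** Initially $gap\le D$, since $\mathrm{cost}(\emptyset)=0$. By Lemmas 2 and 3, a failure proves that $gap<D$. So $gap\le2D$ always holds, and step 3 makes at most $8\Gamma$ updates for each value of $D$. There are thus $O(\log^3N)$ rounds, each taking time $N^{1+o(1)}$. Appendix B.4 shows that step 5 is correct and takes near-linear time, which completes the proof of Theorem 2.

## 6. LOWER BOUNDS

Consider the problem of deciding whether a nondeterministic automaton with $n$ states and $m=\Theta(n^\xi)$ transitions accepts a given binary string of length $n$, where $1<\xi\le2$. The *NFA Acceptance hypothesis* [5] asserts in particular that this cannot be done in time $O((nm)^{1-\varepsilon})$ for any $\varepsilon>0$. It covers algorithms that use fast matrix multiplication.

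THEOREM 3. *Fix $1<\xi\le2$ and $\varepsilon>0$. Under the NFA Acceptance hypothesis, the output of the matcher cannot be computed in time $O((nm)^{1-\varepsilon})$ when $m=\Theta(n^\xi)$. This holds with one symmetric relation, one rule (1), and no evidence.*

For a product of any fixed number of sparse matrices, the cost of a given set can be evaluated in linear time. The next result shows that cheap evaluation is unlikely to be enough for Theorem 2.

THEOREM 4. *If Theorem 2 holds for products of four nonnegative matrices, then a triangle in a graph with $m$ edges can be detected in time $m^{1+o(1)}$.*

# APPENDIX

## A. A BRIEF SURVEY OF RELATED TECHNIQUES

• *Grounding in Markov Logic:* Systems reduce the cost of grounding by delegating it to a database [15] or by generating violated groundings on demand [18]. Neither approach improves the worst case. Groundings can be counted without being listed [21], which speeds up local search and sampling but does not give the optimum. Our blocks are a simple case of factorized query results [16].

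• *Flows and Submodular Sums:* The fastest flow algorithms [3, 6, 14] take an explicit list of arcs. Kolmogorov [11] handles terms that depend on two cardinalities, which include unweighted blocks, with a bound at least quadratic in $N$. Axiotis et al. [2] repeatedly approximate each residual term by a graph and augment. Our outer loop follows that pattern. Their graphs have quadratic size, and Proposition 1 shows that no good approximation of a block by a graph can be sparse.

• *Compressed Graphs:* Feder and Motwani [8] introduced compression by complete bipartite subgraphs. Replacing these by stars and applying [6] solves bipartite matching and vertex-capacitated flow in time almost linear in the compressed size. Theorem 2 reaches that bound for cuts with arc capacities.

• *Sources of Our Tools:* The column-by-column construction in Lemma 1 is a weighted form of the classical Gale–Ryser construction [9, 19]. What we add is the bound on the size of its residual network. The cut step in Lemma 3 is the dual interior point step of [4], whose data structure is also used for reweighting arcs and computing flows in [12, 13]. Measuring progress against an unknown feasible point is familiar from rescaling methods such as [7]. To our knowledge, the reduction of blocks to ratio constraints and the almost-linear treatment of those constraints are new.

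## B. PROOFS

### B.1 Residual Networks (Lemma 1)

Consider one block, with $k=|A|+|B|$. Call $\ell_a=r(a)/\alpha(a)$ the *level* of row $a$, and put
$$G(x)=\sum_a\alpha(a)\min(\ell_a,x).$$
By the max-flow min-cut theorem [9], nonnegative vectors $r,c$ with equal sums form a message if and only if
$$c(B')\le G(\beta(B'))\quad\text{for all }B'\subseteq B.\tag{3}$$

**Choosing the flow.** We fill the columns one at a time. For column $b$ set
$$f(a,b)=\alpha(a)\tau_a,\qquad \tau_a=\min\bigl(\beta(b),\max(\ell_a-\lambda,0)\bigr),$$
where $\lambda\ge0$ is chosen so that the column sums to $c(b)$. Such a $\lambda$ exists because the sum is $G(\beta(b))\ge c(b)$ at $\lambda=0$ and decreases continuously to zero. The new levels are $\ell_a-\tau_a\ge0$.

Let $G'$ be defined from the new levels. Checking the three ranges of $\ell_a$ determined by $\lambda$ and $\lambda+\beta(b)$ gives
$$G'(x)=\begin{cases}G(x)&x\le\lambda,\\ G(x+\beta(b))-c(b)&x>\lambda.\end{cases}$$
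So (3) persists for every set $B'$ of remaining columns. In the first case use (3) for $B'$, and in the second use it for $B'\cup\{b\}$. After the last column, the remaining row sums are nonnegative and total zero. Hence $f$ is a flow with message $(r,c)$.

**Size.** Sort $A$ by decreasing level. The updates preserve this order. We maintain a partition of $A$ into intervals, called groups, on which the level is constant. Initially the groups are singletons.

In column $b$, the groups of level at least $\lambda+\beta(b)$ form a prefix with $\tau_a=\beta(b)$. Those of level at most $\lambda$ form a suffix with $\tau_a=0$. The $j_b$ groups in between all drop to level $\lambda$, and we merge them. Thus column $b$ divides $A$ into at most $j_b+2$ intervals on which $\tau_a$ is constant. A merge removes $j_b-1$ groups, so there are at most $|A|+3|B|$ intervals over all columns.

Split each interval into $O(\log k)$ dyadic intervals. For each dyadic interval $I$, consider the columns $b$ that use it, and let $\tau_{I,b}$ be the value of $\tau_a$ on $I$. Create two blocks:

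- a forward block with tail weights $\alpha|_I$ and head weights $\beta(b)-\tau_{I,b}$;
- a backward block with tail weights $\tau_{I,b}$ and head weights $\alpha|_I$.

These blocks give exactly the residual arcs. Each row lies in $O(\log k)$ dyadic intervals, so their total size is $O(k\log k)$. The arcs at $s$ form one further block, with weight 1 on $s$, and likewise the arcs at $t$.

**Time and precision.** The *mass* $\sum\alpha(a)\ell_a$ of each group remains a multiple of $\delta$. Indeed, a prefix group loses an integer, and the merged group loses $c(b)$ minus an integer. So all levels are rationals of $O(\log N)$ bits. If $j_b>0$, then $\lambda$ is itself a new level, so the same bound holds for every $\tau_{I,b}$.

Store the groups in a balanced search tree with subtree weights, subtree masses and lazy decrements of levels. The column sum at a given $\lambda$ can then be evaluated in $O(\log k)$ operations. Its breakpoints lie in two sorted lists, the levels and the levels minus $\beta(b)$. Two binary searches therefore locate the linear piece containing $\lambda$. The update takes $O((j_b+1)\log k)$ further operations. □

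### B.2 Gadgets (Lemma 2)

In this proof $\alpha,\beta$ are the rounded weights of a residual block. Rounding multiplies each capacity by a factor between 1 and 4.

**Part 1.** Let $Z$ be the set of messages of the rounded block. Let $Z_{\mu\nu}$ be the set of nonnegative pairs $(r,c)$ with a common sum $F$ such that
$$F\le4\mu\nu,\qquad r\le\alpha F/\mu,\qquad c\le\beta F/\nu .$$
We claim that $Z\subseteq\sum_{\mu,\nu}Z_{\mu\nu}$. Both sides are polytopes, so it suffices to compare the maxima of a linear function $\sum_ax_ar(a)-\sum_by_bc(b)$.

Lay out $A$ along $(0,\alpha(A)]$ in order of decreasing $x_a$, giving $a$ a right-closed interval of length $\alpha(a)$. Let $X(u)$ be the value $x_a$ at position $u$. Define $Y(v)$ in the same way from $B$, in order of increasing $y_b$. The maximum over $Z$ is
$$\sum_{a,b}\alpha(a)\beta(b)(x_a-y_b)_+=\iint(X(u)-Y(v))_+\,du\,dv .$$

Assign the interval $[\mu,2\mu)$ to each scale $\mu$, except that the smallest scale $\mu_0$ receives $(0,2\mu_0)$. These intervals cover the domain of $X$, and the one for $\mu$ has length at most $2\mu$. On it we have $X(u)\le X(\mu)$, because $X$ is nonincreasing and is constant on $(0,\mu_0]$. The same argument gives $Y(v)\ge Y(\nu)$ on the interval for $\nu$. Hence the integral is at most
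$$\sum_{\mu,\nu}4\mu\nu\,(X(\mu)-Y(\nu))_+ .$$

The set $Z_{\mu\nu}$ contains 0. It also contains the point that spreads $F=4\mu\nu$ uniformly over the positions $(0,\mu]$ of $A$ and $(0,\nu]$ of $B$. At that point the linear function is at least $4\mu\nu(X(\mu)-Y(\nu))$. This proves the claim.

If $gap\ge D$, the rounded residual network has an $s$–$t$ flow of value $D$. Decompose its row and column sums in each block according to the claim, and place each summand on its gadget. Put $D$ on the return arc. We obtain a circulation that meets all ratio constraints, with at most $4\mu\nu$ on each trunk.

It remains to make the circulation positive. Let $Q$ be the number of gadgets. Choose $\zeta\ge N^{-O(1)}$ such that $\zeta\le\mu\nu$ for every gadget and $(Q+1)\zeta\le D/(60(|V|+1))$. Send $\zeta$ more through each gadget, dividing it among the legs in proportion to $\alpha$ and $\beta$. The constraints still hold, since $\mu\le\alpha(A)$ and $\nu\le\beta(B)$.

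Each vertex now has imbalance at most $Q\zeta$. Cancel it along the slack arcs, and then add $\zeta$ to every slack arc. The result is 1-feasible, with entries between $N^{-O(1)}$ and $N^{O(1)}$. Divide by the largest entry.

**Part 2.** Scale the given circulation $f$ so that the return arc carries $D$. For a gadget with trunk flow $F$, send along the residual arc $(a,b)$ the amount
$$\frac{f_{a\to x}\,f_{x'\to b}}{F}\le15^2\,\frac{\alpha(a)\beta(b)F}{\mu\nu}\le5\cdot15^3\alpha(a)\beta(b).$$
This matrix has rank one, and its row and column sums are the flows on the legs. Add these matrices over the at most $J^2$ gadgets of each block, and divide by $\Gamma$. The result $g$ respects the unrounded residual capacities.

Let $\mathrm{val}$ be the flow of $g$ out of $s$, and let $\mathrm{err}(v)$ be its net outflow at $v\in V$. Each slack arc carried at most $D/(4(|V|+1))$. Consequently
$$\mathrm{val}-\sum_{v\in V}|\mathrm{err}(v)|\ge\frac{3D}{4\Gamma}-\frac{D}{4\Gamma}=\frac{D}{2\Gamma}.\tag{4}$$

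Next we round. Write the contribution of a gadget as $p_aq_b$, where $p_a=f_{a\to x}/\Gamma\le\mu\nu$ and $q_b=f_{x'\to b}/F\le1$. Round $p$ and $q$ down to multiples of $\sqrt\delta$. Capacities are still respected.

The total change in $g$ is at most $\sqrt\delta\,J^2N^{c_1}$. Here $c_1$ does not depend on $c_0$, because the upper bounds on the residual weights do not. For large enough $c_0$, the left side of (4) therefore remains at least $D/(4\Gamma)$.

In each original block, add the forward part of $g$ to the flow of Lemma 1 and subtract the backward part. This gives a flow on the block. Its message consists of multiples of $\delta$, and it is computed from the vectors $p,q$ without forming any matrix. The new vector $z'$ satisfies
$$z'(v)=z(v)+g(s,v)-g(v,t)+\mathrm{err}(v).$$
Since $g$ respects the capacities at $s$ and $t$, we have
$$\min(z'(v),0)\ge\min(z(v),0)+g(s,v)-|\mathrm{err}(v)|.$$
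Summing over $v$ shows that $LB$ rises by at least $D/(4\Gamma)$. □

### B.3 Balancing (Lemma 3)

We use two known results. The first is that a maximum flow in a graph with $M$ arcs and polynomially bounded integer capacities can be computed deterministically in time $M^{1+o(1)}$ [3]. The second is the deterministic min-ratio cut structure of [4] (Definition 5.2 and the theorems after it), which is restated in [12, 13]. Below, $u(\partial C)$ is the capacity of the edges with exactly one end in $C$.

THEOREM 5 ([4]). *For some $1\le\gamma\le M^{o(1)}$ there is a deterministic data structure with the following properties. It stores an undirected graph with at most $M$ edges and capacities $u_e\in[M^{-O(1)},M^{O(1)}]$, a polynomially bounded vertex vector $g$ with sum zero, vertex potentials $y$, and a threshold $\epsilon$.*

1. *One can insert or delete an edge, move an amount of $g$ between two vertices, and read $y_v$.*
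2. *After each update it returns numbers $\bar g=g(C)\le0$ and $\bar u\ge u(\partial C)$, for an implicit set $C$, such that $\bar g/\bar u\le\gamma^{-1}\min_{C'}g(C')/u(\partial C')$.*
3. *For $0<\eta\le1/\bar u$,* TOGGLE$(\eta)$ *adds $\eta$ to $y$ on $C$. It reports a set of edges that includes every $e=\{v,w\}$ for which $u_e(y_w-y_v)$ has changed by at least $\epsilon$ since $e$ was inserted or last reported.*

*Initialization takes time $M^{1+o(1)}$. Each operation and each reported edge takes amortized time $M^{o(1)}$. A sequence of $K$ toggles reports at most $KM^{o(1)}/\epsilon$ edges.*

**The procedure.** Put $\kappa=1/(2\gamma)$, $\epsilon=\kappa/20\le1/40$ and $\Lambda=\lceil M(1+\ln2U)\rceil$. Each arc $e=(v,w)$ has an offset $o_e$, a *length*
$$\sigma_e=o_e+y_w-y_v,$$
and a tentative flow $u_e\approx1/\sigma_e$. Initially $y=0$ and $o_e=u_e=1$. The data structure holds the underlying undirected graph with capacities $u_e$. The value $g(v)$ is the net outflow of $u$ at $v$.

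To *refresh* $e$, read $\sigma_e$ and reset $u_e$ so that $|u_e\sigma_e-1|\le\epsilon$, choosing a multiple of a fixed unit $2^{-O(\log M)}$. Then delete and reinsert the edge, and update $g$.

---

**Algorithm 2** BALANCE. Repeatedly perform the first step that applies.

1. If some $u_e>4$, add $\sigma_e$ to $o_e$ and refresh $e$.
2. If some $u_e>5\rho_eu_{\pi(e)}$, let $\tau=\sigma_e$. Add $\tau$ to $o_e$. Subtract from $o_{\pi(e)}$ the number $\rho_e\tau$, rounded up to a multiple of $2^{-10}$. Refresh both arcs.
3. If $\bar g<0$ and $\bar g\le-\kappa\bar u$, call TOGGLE$(\eta)$, where $\eta$ is the power of two with $\epsilon/2<\eta\bar u\le\epsilon$. Refresh the reported arcs.
4. Otherwise return a circulation $f$ with $u/2\le f\le3u/2$.

Fail if more than $\Lambda/\epsilon^2$ steps of types 1–3 are made, or if a refresh finds $\sigma_e>2U\Lambda$.

---

By Theorem 5(3), at the start of each step every arc satisfies
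$$|u_e\sigma_e-1|\le2\epsilon.\tag{5}$$

**The output is 15-feasible.** In step 4 we have $g(C)\ge-u(\partial C)/2$ for every set $C$. In other words, the total of $u$ entering $C$ is at most three times the total leaving it. This is the condition of Hoffman's circulation theorem for the bounds $u/2$ and $3u/2$. So $f$ exists, and one maximum flow computation finds it. Since step 2 does not apply,
$$f_e\le\tfrac32u_e\le\tfrac{15}2\rho_eu_{\pi(e)}\le15\rho_ef_{\pi(e)}.$$

**Each step increases $\sum_e\ln\sigma_e$.** Step 1 doubles a length, which is at most $1.05/4$ by (5). It gains $\ln2$.

When step 2 or 3 is taken, all lengths are at least $0.95/4$. In step 2, (5) gives
$$\rho_e\sigma_e<\frac{1.05}{5\cdot0.95}\,\sigma_{\pi(e)}<0.23\,\sigma_{\pi(e)}.$$
Even after rounding, the parent loses less than a quarter of its length, while $\sigma_e$ doubles. The gain is at least $\ln(3/2)$.

In step 3, let $\Delta_e$ be the change in $\sigma_e$ and let $\omega=\eta\bar u$. Then
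$$\sum_eu_e\Delta_e=-\eta\bar g\ge\kappa\omega,\qquad\sum_eu_e|\Delta_e|\le\omega.$$
By (5), $|1/\sigma_e-u_e|\le3\epsilon u_e$. In particular $\sum_e|\Delta_e|/\sigma_e\le2\omega\le1/20$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the gain is at least
$$\kappa\omega-3\epsilon\omega-4\omega^2\ge13\epsilon\omega>\epsilon^2.$$
These estimates also show that all lengths stay above $1/6$.

**There is no wrong failure.** Suppose $f^\circ$ is 1-feasible with entries in $[1/U,1]$. Consider
$$\Psi=\sum_e\bigl(f^\circ_e\sigma_e-\ln\sigma_e\bigr).$$
The linear part of $\Psi$ changes as follows.

- In step 1 it rises by at most $1.05/4$.
- In step 2 it changes by at most $\tau(f^\circ_e-\rho_ef^\circ_{\pi(e)})\le0$.
- In step 3 it is unchanged, because $f^\circ$ is a circulation.

So each step lowers $\Psi$ by at least $\epsilon^2$. Initially $\Psi\le M$. Since $x/(2U)-\ln x\ge-\ln2U$ for $x>0$, we always have
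$$\Psi\ge\frac1{2U}\sum_e\sigma_e-M\ln2U.$$
Hence there are at most $\Lambda/\epsilon^2$ steps, and no length exceeds $2U\Lambda$.

**Running time.** Whether or not $f^\circ$ exists, there are $M^{1+o(1)}$ steps, and therefore $M^{1+o(1)}$ refreshes. At each completed refresh, $1/6<\sigma_e\le2U\Lambda$. So the capacities are in the range required by Theorem 5.

In step 3 we have $|\bar g|\le\bar u\le|\bar g|/\kappa$, and $\bar g$ is a nonzero multiple of the fixed unit. Thus $\eta$ lies between $M^{-O(1)}$ and $M^{O(1)}$, and all stored numbers have $O(\log M)$ bits.

To detect step 2, keep for each arc a heap of its children, keyed by $u_e/\rho_e$. Refreshing $e$ changes one key and requires inspecting only the heaps of $e$ and $\pi(e)$. Step 1 is detected when an arc is refreshed. The total time is $M^{1+o(1)}$. □

### B.4 The Final Step (Theorem 2)

In step 5 of Algorithm 1 we have $gap<D\le N^{-2}$. Call a residual arc *large* if its capacity is at least $D$.

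Let $S$ be any minimizer. By (2), no large arc leaves $S\cup\{s\}$. Hence $S\subseteq S^*$, and $s$ cannot reach $t$ along large arcs.

It follows that no large arc leaves $S^*\cup\{s\}$. There are at most $2\sum_h|A_h||B_h|+|V|\le N^2$ residual arcs. So (2) gives
$$\mathrm{cost}(S^*)<LB+N^2D\le\min_S\mathrm{cost}(S)+1.$$
Costs are integers, so $S^*$ is a minimizer, and it contains all the others.

To compute $S^*$, search backward from $t$. Sort the tails of each residual block by decreasing weight, and keep a pointer into this list. When a head $b$ is reached, advance the pointer past all tails $a$ with $\alpha(a)\beta(b)\ge D$, and mark them as reached. Each tail and each head of a block is processed at most once. □

### B.5 Other Product Networks (Corollary 1)

For (1), use $X\otimes Y=(X\otimes I)(I\otimes Y)$.

For (2), build a range tree on the points. It divides the points in any box into polylogarithmically many disjoint canonical sets, and the canonical sets have total size $n\log^{O(1)}n$. Make one block for each canonical set, whose tails are the points that use it.

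For (3), we use the degree splitting of [1]. View the product as a sum over paths in a layered graph. Call an inner index *heavy* if it touches more than $\Delta$ nonzeros. There are at most $2N/\Delta$ heavy indices. The paths with a given first heavy index form one block, which has size $O(N)$ and is computed in $O(N)$ operations.

Group the remaining paths by their index in layer $\lfloor q/2\rfloor$. Listing their two halves gives blocks of total size $O(N\Delta^{\lceil q/2\rceil-1})$. Take $\Delta=N^{1/\lceil q/2\rceil}$ and apply Theorem 2. □

### B.6 Lower Bounds

**Proof of Theorem 3.** Let the string be $w_1\cdots w_n$, and put $w_0=0$. The entities are the positions $0,\dots,n$ and the triples $(q,a,j)$, where $q$ is a state, $a\in\{0,1\}$ and $j\in\mathbb Z_3$.

The symmetric relation joins consecutive positions. It also joins $(q,a,j)$ to $(q',a',j+1)$ whenever the automaton can move from $q$ to $q'$ on the letter $a'$. The candidates are the pairs
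$$p_{q,i}=\{(q,w_i,i\bmod3),\ i\}.$$
The rule has weight 1.

Let $H$ be the digraph with an arc $p_{q,i}\to p_{q',i+1}$ for each transition from $q$ to $q'$ on $w_{i+1}$. The residues modulo 3 ensure that two candidates share a grounding exactly when they are adjacent in $H$. In that case there are two groundings in each direction, one for each ordering of the pairs.

Let $x$ be the indicator vector of $S$. An arc $p\to p'$ of $H$ contributes
$$2|x_p-x_{p'}|=4x_p(1-x_{p'})-2x_p+2x_{p'}.$$
Set $\theta(p)=2(\mathrm{outdeg}_H\,p-\mathrm{indeg}_H\,p)$, and add 1 if $p=p_{q,n}$ with $q$ accepting. Then $\mathrm{cost}(S)$ is four times the number of arcs leaving $S$, plus the number of accepting pairs in $S$.

The minimum cost is 0. The largest minimizer consists of the pairs that cannot reach an accepting pair. So, with $q_0$ the initial state, the string is accepted if and only if $p_{q_0,0}$ is unmatched.

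Away from the two ends, the degrees of $p_{q,i}$ depend only on $q,w_i,w_{i+1}$, and they can be tabulated in time $O(m)$. The instance thus has $\Theta(n)$ entities and $\Theta(m)$ tuples, and is built in time $O(n^2)$. Since $\xi>1$, a running time of $O(n^2+(nm)^{1-\varepsilon})$ contradicts the hypothesis. □

**Proof of Theorem 4.** Let $X$ be the adjacency matrix of a graph on $\{1,\dots,n\}$ with no isolated vertices. Put $C=X^3$ and $\bar C=X^2(\mathbf 1\mathbf 1^\top-X)$. Then $C_{ab}+\bar C_{ab}=w_a$, where $w=X^2\mathbf 1$.

Row $a$ of $\mathbf 1\mathbf 1^\top-X$ is the indicator of at most $\deg a+1$ intervals. Splitting these into dyadic intervals writes that matrix as a product of two nonnegative matrices with $O(m\log n)$ nonzeros. Hence $\bar C$ is a product of four such matrices.

For $x\in\{0,1\}^{n+1}$ define
$$Q(x)=\sum_{a,b}C_{ab}(x_ax_b+x_{a+1}x_{b+1})+\sum_{a,b}\bar C_{ab}(x_ax_{b+1}+x_{a+1}x_b).$$
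Substituting $\bar C_{ab}=w_a-C_{ab}$ gives
$$Q(x)=\sum_{a,b}C_{ab}(x_a-x_{a+1})(x_b-x_{b+1})+\sum_{a,b}w_a(x_ax_{b+1}+x_{a+1}x_b).$$
Let $x$ indicate the prefix $\{1,\dots,i\}$. The first sum is $C_{ii}$ for $1\le i\le n$, and it is 0 for $i\in\{0,n+1\}$. The second sum is a number $K_i$, with $K_0=0$. All the $K_i$ can be computed in time $O(m)$ from prefix sums of $w$.

Now minimize $-Q(x)+\sum_v(K_v-K_{v-1})x_v$, with arcs $v+1\to v$ of large capacity forcing $x$ to be a prefix. Since $-x_ax_b=x_a(1-x_b)-x_a$, the objective is a cut function plus a linear term. The linear term is found by matrix–vector products.

The capacity matrix is a sum of five products of at most four sparse matrices. After padding with identity matrices and stacking, it is a single product of four matrices with $O(m\log n)$ nonzeros. The minimum is $-\max_iC_{ii}$, which is negative exactly when the graph has a triangle. □
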